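# LLM Evaluation Limits: Exact Benchmark Radii and Capability Hidden by a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Capability retention concerns every bounded-loss task, but an evaluator sees finitely many answers. We study how well those answers predict the risk of a worst-case unqueried task, for a memoryless system that responds optimally under a uniform workload on $n\to\infty$ states.

For one unknown stochastic interface, the answer is exact. Fix $a$ and $D$, and let a nonadaptive benchmark collect $N$ answers of bounded length, with $n^{D-1}\ll N\ll n^D$. The minimax error on $a$-action tasks converges to the error of the best degree-$D$ polynomial approximation to the least of $a$ expected losses. For binary tasks, the exponent of $n$ needed for accuracy $\varepsilon\to0$ is asymptotic to $\beta_*/(2\varepsilon)$, where $\beta_*=0.28016\ldots$ is Bernstein's constant. At fixed accuracy below $1/2$, the exponent grows as $\Theta(\log a)$, with or without adaptivity.

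A resource budget changes the answer. If the system chooses which of two tools to call, then $e^{\Omega(n)}$ adaptive exact probes are needed to improve by any constant on performing no evaluation. An upgrade can then raise the risk of a task by almost $1-1/a$ while, with high probability, leaving the evaluation transcript unchanged.

## 1. Evaluation as a prediction problem

A benchmark is useful to the extent that it predicts tasks it does not contain. Liu [1] identifies what would have to be predicted. At a common budget, a successor is at least as good on all bounded-loss tasks exactly when its convex capability envelope contains the predecessor's. When inclusion fails, some task exposes a regression.

Finding that task is a separate problem. The recovery procedure in [1] treats the envelope as an arbitrary convex body and uses exponentially many probes in the number of states. The exact information radius in [1] concerns a single binary policy under deterministic, noiseless probes. These results leave open the cost of measuring the envelopes that interfaces and budgets generate.

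We show that the two levels of capability in [1] have different measurement costs at every fixed, sufficiently small accuracy:

$$
\boxed{\text{one inherited interface: polynomial}}
\qquad
\boxed{\text{one budgeted choice of interface: exponential}}
$$

There are three contributions.

- **Fixed benchmarks.** Theorem 2 gives the exact limiting error for one interface. It is a staircase whose steps occur at integer powers of $n$ and whose heights are polynomial approximation errors.
- **Adaptive evaluation.** Theorem 5 shows that the exponent must grow with the accuracy and the number of actions even for adaptive evaluators. The dependence on the number of actions is tight.
- **Budgeted systems.** Theorem 6 gives the exact limiting error for a system that may call one of two tools. At every subexponential cost, it equals the error achievable with no observations.

## 2. Interfaces, trials, and the information radius

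Let $\mathcal X=[n]$ carry a known full-support workload $q$. An *$a$-action task* is a tuple $\ell=(\ell_1,\dots,\ell_a)$ of loss vectors in $[0,1]^n$. A random target is absorbed by taking its conditional expected loss given the state.

An *interface* is a Markov kernel $O$ from $\mathcal X$ to a finite signal set of any size. We allow every decision rule on the signal, so the structural class is $\mathcal D_O=\{\kappa\circ O\}$. This is the stochastic-interface version of the model in [1], with unrestricted executable support. If $p_Z$ is the posterior of $X\sim q$ given the signal $Z$, the optimal risk is

$$
R_O(\ell)=\mathbb E\min_{j\le a}\langle \ell_j,p_Z\rangle .
$$

**Definition 1 (Trials and information radius).** In a *trial*, the evaluator chooses a state $x$ and a probe task with at most $b$ actions, where $b\ge2$. The system receives the task and a fresh signal $Z\sim O(\cdot\mid x)$. It returns the first action minimizing expected loss under $p_Z$, and keeps no memory between trials.

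After $N$ trials the evaluator outputs a prediction $\widehat R(\ell)$ for every $a$-action task. The evaluator is a *fixed benchmark* if it chooses all probes and states, possibly at random, before seeing any answer. For uniform $q$, set

$$
\mathfrak R_a^{\rm fix}(n,N,b)=\inf_{\text{fixed benchmarks}}\ \sup_{O,\ell}\ \mathbb E\,\bigl|\widehat R(\ell)-R_O(\ell)\bigr| .
$$

Define $\mathfrak R_a^{\rm ad}$ in the same way over randomized adaptive evaluators.

Drawing $x$ from $q$ and scoring the answer recovers the empirical probes of [1]. The bound $b$ limits the length of an answer. Some such limit is needed, since a long enough answer could report the whole posterior.

The radius will be expressed through a quantity that involves no interface. For a distribution $\pi$ on loss patterns $\tau\in\{0,1\}^a$, put

$$
F_a(\pi)=\min_{j\le a}\mathbb E_\pi\tau_j,
\qquad
E_D(a)=\min_{\deg P\le D}\ \max_\pi\,|F_a(\pi)-P(\pi)| .
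$$

Here $P$ is a polynomial in the $2^a$ coordinates of $\pi$. Equivalently, $E_D(a)$ is the least worst-case bias with which $D$ independent loss patterns can estimate the best expected loss.

Throughout, $a\ge2$ and $D\ge1$ are fixed while $n\to\infty$, and $u\ll v$ means $u/v\to0$. All proofs are in Appendix Module I.

## 3. Limits of structural measurement

### 3.1 The exact radius of a fixed benchmark

**Theorem 2 (Benchmark staircase).**

1. For every workload on $n$ states, there is a fixed benchmark of $N$ binary probes such that, for every interface $O$ and every $a$-action task $\ell$,
$$
\mathbb E\,|\widehat R(\ell)-R_O(\ell)|\le E_D(a)+C_{a,D}\sqrt{n^{D-1}/N}.
$$
2. If $Nb\ll n^D$, then $\liminf_n\mathfrak R_a^{\rm fix}(n,N,b)\ge E_D(a)$.

Consequently,

$$
\boxed{\ n^{D-1}\ll N\ll n^D/b
\quad\Longrightarrow\quad
\mathfrak R_a^{\rm fix}(n,N,b)\longrightarrow E_D(a).\ }
$$

**Interpretation.** In this range, a benchmark can estimate any bounded statistic of $D$ independent draws from the posterior. It cannot in general distinguish interfaces that agree on all such statistics. Prediction is therefore limited by how well these statistics approximate the optimal risk. The optimal benchmark uses only binary questions, and its design does not depend on $a$.

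The upper bound extends to countable workloads. Merge the states outside a finite head into one state and set its losses to zero. This adds at most the tail mass to the error.

**Retention.** Define the regression of a successor $O'$ against a predecessor $O$ by

$$
\delta(O\to O')=\sup_\ell\,[R_{O'}(\ell)-R_O(\ell)],
$$

with the supremum over $a$-action tasks. By the minimax theorem, this is the directed deficiency of [1]. It vanishes exactly when the envelope is retained.

**Corollary 3 (Certified and invisible regressions).** Fix $\eta>0$.

1. A fixed benchmark of $O_{a,D,\eta}(n^D)$ binary trials predicts all $a$-action risks simultaneously within $E_D(a)+\eta$, with probability at least $1-e^{-n}$. When it succeeds on both systems, it determines $\delta(O\to O')$ within $2E_D(a)+2\eta$.
2. If $q$ is uniform and $Nb\ll n^D$, there is a random pair $(O,O')$ with $\delta(O\to O')\ge2E_D(a)-\eta$ for large $n$, such that every fixed benchmark chosen independently of the pair distinguishes $O'$ from $O$ with advantage $o(1)$. This holds even if the final test is given a full description of $O$.

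### 3.2 The price of accuracy

For constant $b$, define the *evaluation exponent*

$$
\alpha_a^{\rm fix}(\varepsilon)=\inf\Bigl\{\alpha>0:\ \limsup_n\mathfrak R_a^{\rm fix}(n,\lceil n^\alpha\rceil,b)\le\varepsilon\Bigr\},
$$

and define $\alpha_a^{\rm ad}$ likewise. Theorem 2 gives

$$
\alpha_a^{\rm fix}(\varepsilon)=\min\{D\ge1:E_D(a)\le\varepsilon\}-1. \tag{1}
$$

Let $e_D$ be the error of the best degree-$D$ uniform approximation to $|t|$ on $[-1,1]$. Bernstein [4] proved that $De_D$ converges to a positive constant $\beta_*$, whose value is $0.28016\ldots$ [5].

**Proposition 4 (Evaluation exponents).**

1. $E_1(a)=\frac12(1-1/a)$ and $E_D(2)=e_D/2$. Hence $\alpha_2^{\rm fix}(\varepsilon)\sim\beta_*/(2\varepsilon)$ as $\varepsilon\to0$.
2. For each fixed $a$, $\alpha_a^{\rm fix}(\varepsilon)=\Theta_a(1/\varepsilon)$ as $\varepsilon\to0$.
3. Always $\alpha_a^{\rm fix}(\varepsilon)\le \ln a/(8\varepsilon^2)$. For every $\gamma\in(0,1)$ there are $c,C>0$ such that
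$$
\alpha_a^{\rm fix}(\varepsilon)\ge c\,\varepsilon^{-2+\gamma}\ln a
\qquad\text{whenever }\varepsilon\le c\text{ and }a\ge\varepsilon^{-C}.
$$

For binary tasks and constant $b$, the first steps are:

| Number of trials | Limiting radius |
|---|---|
| $N\ll n$ | $1/4$ |
| $n\ll N\ll n^3$ | $1/16$ |
| $n^3\ll N\ll n^5$ | $e_4/2\approx0.0338$ |

Moderately longer answers do not change the rates in Proposition 4. By Theorem 2, allowing $b=n^B$ lowers the exponent by at most $B$.

### 3.3 Adaptive evaluation

The hard pair behind Theorem 2 may reveal the exposing task through its low-order correlations, and an adaptive evaluator could then ask that task. Lower bounds for adaptive evaluators use interfaces with no such correlations.

**Theorem 5 (Adaptive limits).**

1. If $k\ge2$ is a fixed even integer and $Nb\ll n^{k-1}$, then
$$
\liminf_n\mathfrak R_2^{\rm ad}(n,N,b)\ \ge\ \frac{1}{k\,2^{k-1}}\binom{k-2}{k/2-1}\ \ge\ (2k)^{-3/2}.
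$$
In particular, $\mathfrak R_2^{\rm ad}\to1/16$ whenever $n\ll N\ll n^3/b$.
2. For each fixed $\varepsilon\in(0,1/2)$, both $\alpha_a^{\rm ad}(\varepsilon)$ and $\alpha_a^{\rm fix}(\varepsilon)$ are $\Theta_\varepsilon(\log a)$ as $a\to\infty$.

## 4. Limits of measurement under a budget

Now give the system two tools. Each is an interface of unit cost, and the budget permits one call. For a menu $M=(O_1,O_2)$, the finite envelope and its risk are

$$
\widehat{\mathcal F}_1(M)=\operatorname{co}(\mathcal D_{O_1}\cup\mathcal D_{O_2}),
\qquad
R_M(\ell)=\min\{R_{O_1}(\ell),R_{O_2}(\ell)\}.
$$

In a trial, the system reads the probe task, calls the first tool attaining this minimum, and answers optimally. Let $\mathfrak R_a^{\rm two}(n,N,b)$ be the adaptive radius over all two-tool menus, under the uniform workload.

**Theorem 6 (A budget hides capability).** For every $a\ge2$ and $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $n$ and all $N,b\le e^{cn}$.

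There are a menu $M_0$, a random menu $M_\sigma$, and a random $a$-action task $\ell^\sigma$ with this property. For any adaptive evaluator, its runs on $M_0$ and $M_\sigma$ can be coupled so that, with probability at least $1-e^{-cn}$, the transcripts are identical and

$$
R_{M_\sigma}(\ell^\sigma)\le\eta,
\qquad
R_{M_0}(\ell^\sigma)\ge1-\tfrac1a-\eta .
$$

This remains true if every trial also reports the probe's exact optimal risk, the index of the tool called, and the policy used. Moreover,

$$
E_1(a)-\eta\ \le\ \mathfrak R_a^{\rm two}(n,N,b)\ \le\ E_1(a),
$$

and the upper bound is achieved with no trials.

The exponential order is sharp. If $b\ge a$, scoring every task on a grid gives any fixed accuracy with $e^{O(n)}$ trials.

**Mechanism.** The first tool gives a little information about everything. The second nearly reveals one random labeling of the states. It would not be enough for the second tool to be almost useless on a typical probe, because an exact probe can detect an arbitrarily small advantage. We show that each probe, including a sparse or nearly tied one, is exponentially unlikely to give the second tool any advantage. The system therefore never calls it during evaluation.

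**Invisible reversal.** Take $M_\sigma$ as predecessor. As successor, take $M_0$ together with a tool of cost two that reveals the state. The successor's terminal class contains every decision rule, yet at budget one it is worse by almost $1-1/a$ on $\ell^\sigma$. Thus the reversal witness guaranteed by [1] can have nearly the largest possible margin and still take exponentially many probes to find.

**Control of the tool restores measurement.** If the evaluator can dictate which tool is called, it can apply Theorem 2 to each tool and report the smaller prediction. The error is at most $E_D(a)+O_{a,D}(\sqrt{n^{D-1}/N})$. The same bound holds if the budget permits both calls, since the two signals then form one interface.

> **Takeaway.** At fixed accuracy, each tool can be measured at polynomial cost, and so can the two together. The exponential cost comes from letting the system choose between them.

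## 5. Resulting evaluation theory

| System | Evaluator | Trials for accuracy $\varepsilon$ |
|---|---|---|
| One interface | Fixed | $n^{D-1+o(1)}$, for the least $D\ge1$ with $E_D(a)\le\varepsilon$ |
| One interface | Adaptive | $n^{\Theta_\varepsilon(\log a)}$, for $\varepsilon<1/2$ and large $a$ |
| Two tools, one call | Fixed or adaptive, $b=a$ | $e^{\Theta(n)}$, for $\varepsilon<E_1(a)$ |

These are worst-case results, and the hard interfaces are constructions rather than descriptions of current models. The upper bounds assume exactly optimal answers.

The adaptive dependence on accuracy is not settled here. For binary tasks we obtain only

$$
\Omega(\varepsilon^{-2/3})\le\alpha_2^{\rm ad}(\varepsilon)\le O(\varepsilon^{-1}).
$$

## 6. Related work

The setting comes from [1] and from the comparison of experiments [2,3]. The closest methods come from estimation of nonsmooth functionals [12,13], learning under privacy or communication constraints [8–11], and approximate degree [6,7]. Recent work on model comparison studies benchmark coverage [16], regression audits for a specified loss [17], and decision-theoretic gaps between predictors [18]. Appendix Module II compares the results individually.

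## 7. Conclusion

For one interface, polynomial approximation determines exactly what a fixed benchmark can predict in the limit of many states. For a system that allocates even one tool call, subexponential black-box evaluation has no limiting worst-case value. In this model, a polynomial-cost retention audit needs additional access, and control of the tool call is sufficient.

---

# Appendix

## Module I. Proofs of main-text results

### A. Two preliminary facts

**Sampling.** If $\tau^1,\dots,\tau^k$ are independent with law $\pi$, then

$$
0\le F_a(\pi)-\mathbb E\min_j\frac1k\sum_{l=1}^k\tau_j^l\le\sqrt{\frac{\ln a}{2k}}. \tag{2}
$$

The left inequality is Jensen's. For the right, each centered sample mean is subgaussian with variance proxy $1/(4k)$. The expected maximum of $a$ such variables is at most $\sqrt{\ln a/(2k)}$.

**Polynomial surrogate.** There is $B=B(a,D)$ such that every $a$-action task $\ell$ on any finite set $\Omega$ has a function $W_\ell:\Omega^D\to[-B,B]$ satisfying

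$$
\Bigl|\min_j\langle\ell_j,p\rangle-\langle W_\ell,p^{\otimes D}\rangle\Bigr|\le E_D(a)
\qquad\text{for every distribution }p\text{ on }\Omega. \tag{3}
$$

To see this, homogenize an optimal polynomial using $\sum_\tau\pi(\tau)=1$. This writes it as $P(\pi)=\langle\omega,\pi^{\otimes D}\rangle$. Put $B=\max|\omega|$.

Given a state $x$, draw a pattern with independent coordinates $\tau_j\sim\mathrm{Bernoulli}(\ell_j(x))$. If $x\sim p$, the law $\pi$ of this pattern satisfies $F_a(\pi)=\min_j\langle\ell_j,p\rangle$. Let $W_\ell(x_1,\dots,x_D)$ be the mean of $\omega$ over independent patterns drawn from $x_1,\dots,x_D$. Then $\langle W_\ell,p^{\otimes D}\rangle=P(\pi)$, which proves (3).

### B. Proof of Theorem 2, part 1

By (3), it suffices to estimate $\mathbb E\langle W_\ell,p_Z^{\otimes D}\rangle$. For $D=1$ this equals the known number $\langle W_\ell,q\rangle$. Assume $r=D-1\ge1$.

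In each trial, draw independently a state $X\sim q$, uniform sign vectors $\xi_1,\dots,\xi_r\in\{\pm1\}^n$, and a uniform $\theta\in[-1,1]$. Put $u=\frac1r\sum_l\xi_l$. Ask the binary task whose losses are the constant $(1+\theta)/2$ and the vector $(1+u)/2$. Almost surely, the answer reveals

$$
A=\operatorname{sgn}(\langle u,p_Z\rangle-\theta).
$$

For any task $\ell$, form the statistic

$$
T_\ell=\frac{r^r}{r!}\; r\theta^{r-1}A\sum_{y\in[n]^r}W_\ell(X,y)\prod_{l=1}^r\xi_l(y_l).
$$

Condition on $Z$ and write $p=p_Z$. Then $X\sim p$, independently of $(\xi,\theta)$. For $t\in[-1,1]$, direct integration gives

$$
\mathbb E_\theta\bigl[r\theta^{r-1}\operatorname{sgn}(t-\theta)\bigr]=t^r-\tfrac12\bigl(1+(-1)^r\bigr).
$$

The constant term disappears on averaging against $\prod_l\xi_l(y_l)$. In the expansion of $\langle u,p\rangle^r$, only terms containing every $\xi_l$ survive this averaging, and they contain each exactly once. Hence

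$$
\mathbb E_\xi\Bigl[\langle u,p\rangle^r\prod_l\xi_l(y_l)\Bigr]=\frac{r!}{r^r}\prod_lp(y_l).
$$

It follows that $\mathbb E[T_\ell\mid Z]=\langle W_\ell,p_Z^{\otimes D}\rangle$.

The products $\prod_l\xi_l(y_l)$ are orthonormal, $|\theta^{r-1}A|\le1$, and $r^r/r!\le e^r$. Therefore

$$
\mathbb ET_\ell^2\le(re^rB)^2\,n^{D-1}. \tag{4}
$$

Let $\widehat R(\ell)$ be the average of $T_\ell$ over $N$ independent trials. Equations (3) and (4) give the claimed bound. ∎

### C. A hiding lemma

Let $G$ be a finite abelian group, let $k>D$, and let $\lambda:G\to\{0,1\}^a$. Call a probability density $\psi$ on $G^k$, taken relative to the uniform law, *balanced* if each coordinate is uniform under it. Put

$$
\rho(\psi)=\mathbb E_{g\sim\psi}\min_j\frac1k\sum_{l=1}^k\lambda_j(g_l).
$$

Transcripts include the evaluator's random choices.

**Lemma 7.** Let $q$ be uniform and $n\ge k|G|$. There are a random seed $s$, tasks $\ell^s$, and, for every balanced $\psi$, interfaces $O_{\psi,s}$ with

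$$
|R_{O_{\psi,s}}(\ell^s)-\rho(\psi)|\le k|G|/n \tag{5}
$$

and the following property.

Let $\mathbb P_\psi$ be the joint law of $s$ and the transcript on $O_{\psi,s}$. Suppose that $\psi_0,\psi_1$ are balanced, have the same marginal on every $D$ coordinates, and satisfy $\min\psi_1>0$. Then every fixed benchmark satisfies

$$
\mathrm{KL}(\mathbb P_{\psi_0}\|\mathbb P_{\psi_1})\le CNb/n^D,
$$

where $C$ does not depend on $n$, $N$, $b$, or the benchmark. If $\psi_0\equiv1$, the bound also holds for every adaptive evaluator.

*Proof.* **Construction.** Let $m=\lfloor n/(k|G|)\rfloor$. Identify $km|G|$ of the states with $[k]\times[m]\times G$. The interface reveals each of the fewer than $k|G|$ remaining states exactly, and $\ell^s$ is zero on them.

Draw $s$ uniformly from $G^{[k]\times[m]}$. For $i\in[m]^k$, write $s_i=(s_{l,i_l})_{l\le k}$. A signal $z=(i,g)\in[m]^k\times G^k$ *lists* the $k$ states $(l,i_l,g_l)$. Let $U_x$ be the uniform law on signals that list $x$, and set

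$$
O_{\psi,s}(z\mid x)=U_x(z)\,\psi(g+s_i),
\qquad
\ell_j^s(l,i_l,g_l)=\lambda_j(g_l+s_{l,i_l}).
$$

Balance makes $O_{\psi,s}$ a Markov kernel.

The likelihood of $z$ is the same at all $k$ listed states. The posterior is therefore uniform on the list, whatever $\psi$ and $s$ are. In particular, the answer to a probe is a function of that probe and $z$ alone. When $x$ is uniform on $[k]\times[m]\times G$, the vector $g+s_i$ has density $\psi$. This proves (5).

**One trial.** Fix a probe and a state $x$. Exactly revealed states contribute no divergence, so assume $x\in[k]\times[m]\times G$.

Expand $\psi_1-\psi_0=\sum_\chi\gamma_\chi\chi$ in the characters of $G^k$, and put $\Gamma=\sum_\chi|\gamma_\chi|$. Since the $D$-coordinate marginals agree, every character that occurs is nontrivial in at least $D+1$ coordinates.

Let $I(z)$ indicate that the answer is a specified action, and put $\Delta_\chi(s)=\mathbb E_{U_x}[I(z)\chi(g+s_i)]$. For independent $z,z'\sim U_x$,

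$$
\mathbb E_s|\Delta_\chi(s)|^2
=\mathbb E_{z,z'}\bigl[I(z)I(z')\,\chi(g-g')\,\mathbb E_s\chi(s_i-s_{i'})\bigr].
$$

The inner expectation vanishes unless $i_l=i'_l$ at every coordinate where $\chi$ is nontrivial. The state $x$ fixes only one coordinate. So, given $z$, this event has probability at most $m^{-D}$, and

$$
\mathbb E_s|\Delta_\chi|^2\le m^{-D}\,\mathbb E_{U_x}I .
$$

By Minkowski's inequality, the difference between the two probabilities of the specified action has mean square at most $\Gamma^2m^{-D}\mathbb E_{U_x}I$. Under $\psi_1$, the action has probability at least $(\min\psi_1)\,\mathbb E_{U_x}I$ for every $s$. Actions with $\mathbb E_{U_x}I=0$ never occur. Sum over the other actions and use $\mathrm{KL}\le\chi^2$. The divergence between the two answer laws, averaged over $s$, is at most

$$
\frac{b\,\Gamma^2}{m^D\min\psi_1}.
$$

**All trials.** The chain rule expresses the transcript divergence as a sum of $N$ one-trial divergences, averaged under $\mathbb P_{\psi_0}$. Under this law, each probe and state is independent of $s$. For a fixed benchmark this holds by definition. For $\psi_0\equiv1$ it holds because the interface does not depend on $s$. The one-trial bound therefore applies to every term, and $m\ge n/(2k|G|)$ completes the proof. ∎

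**From indistinguishability to error.** Suppose that $\mathbb P_\psi$ and $\mathbb P_{\psi'}$ have total variation distance $t$. Integrating the triangle inequality against their common part gives

$$
\mathbb E_\psi|\widehat R(\ell^s)-\rho(\psi)|+\mathbb E_{\psi'}|\widehat R(\ell^s)-\rho(\psi')|\ge(1-t)\,|\rho(\psi)-\rho(\psi')|.
$$

By (5), the evaluator's worst-case error is at least

$$
\tfrac12(1-t)\,|\rho(\psi)-\rho(\psi')|-k|G|/n. \tag{6}
$$

### D. Proof of Theorem 2, part 2

The function $F_a$ is not a polynomial, so $E_D(a)>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation norm one on the simplex that annihilates all polynomials of degree at most $D$ and integrates $F_a$ to $E_D(a)$. Its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu_1,\nu_0$ with equal moments through degree $D$ and

$$
\int F_a\,d\nu_1-\int F_a\,d\nu_0=2E_D(a).
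$$

Fix $\zeta\in(0,1)$ and put $\nu_i'=(1-\zeta)\nu_i+\zeta\delta_{\pi^*}$, with $\pi^*$ in the interior of the simplex. As $\pi^*$ varies, the common mean $\bar\pi$ of $\nu_0'$ and $\nu_1'$ ranges over a relatively open set. We may therefore take its coordinates to be positive and rational. Choose a cyclic group $G$ and a map $\lambda:G\to\{0,1\}^a$ that sends the uniform law to $\bar\pi$.

For $k>D$, define $\psi_i$ by three steps:

1. Draw $\pi\sim\nu_i'$.
2. Draw $\tau^1,\dots,\tau^k$ independently from $\pi$.
3. Draw each $g_l$ independently and uniformly from $\lambda^{-1}(\tau^l)$.

Both densities are balanced by the choice of $\lambda$, and both are positive because of $\pi^*$. Their $D$-coordinate marginals depend only on moments of degree $D$, so these marginals agree. By (2),

$$
\rho(\psi_1)-\rho(\psi_0)\ge2(1-\zeta)E_D(a)-\sqrt{\ln a/(2k)}. \tag{7}
$$

If $Nb\ll n^D$, Lemma 7 and Pinsker's inequality give $t\to0$ in (6), uniformly over fixed benchmarks. Let $n\to\infty$, then $k\to\infty$, then $\zeta\to0$. ∎

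### E. Proof of Corollary 3

For part 1, round all losses down to multiples of $\eta/2$. This changes each risk by at most $\eta/2$ and leaves at most $(1+2/\eta)^{an}$ tasks.

Split the trials of Section B into $J$ groups of size $O_{a,D,\eta}(n^{D-1})$. By (4) and Chebyshev's inequality, each group mean is within $\eta/2$ of $\mathbb ET_\ell$ with probability at least $3/4$. By Hoeffding's inequality, the median of the group means fails to be this close with probability at most $e^{-J/8}$. Taking $J=O_{a,\eta}(n)$, a union bound over the rounded tasks and (3) prove the claim.

For part 2, take $O=O_{\psi_0,s}$ and $O'=O_{\psi_1,s}$ from Section D, with $\zeta$ small and $k$ large. Equations (5) and (7) give the regression. Lemma 7 bounds the divergence of the joint law of seed and transcript, so it also covers tests that are told $s$. ∎

### F. Proof of Proposition 4

**Part 1.** For $t\in[0,1]^a$,

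$$
0\le\frac1a\sum_jt_j-\min_jt_j\le1-\frac1a. \tag{8}
$$

Centering this error gives $E_1(a)\le\frac12(1-1/a)$. Conversely, $F_a$ vanishes at the $a$ point masses on patterns with exactly one zero, and equals $1-1/a$ at their average. So no affine function does better.

For $a=2$, write $t_j=\mathbb E_\pi\tau_j$. The identity $F_2=\frac12(t_1+t_2)-\frac12|t_1-t_2|$ gives $E_D(2)\le e_D/2$. Restricting $\pi$ to the patterns $(0,1)$ and $(1,0)$ gives the reverse inequality. Now apply (1) and Bernstein's theorem.

**Part 2.** Duplicating actions shows that $E_D(a)\ge E_D(2)$. Jackson's theorem, applied to the Lipschitz function $\min_jt_j$ on $[0,1]^a$, gives $E_D(a)=O_a(1/D)$.

**Part 3, upper bound.** With $k=D$, the expectation in (2) is a polynomial of degree $D$ in $\pi$. Centering its error gives $E_D(a)\le\sqrt{\ln a/(8D)}$. Apply (1).

**Part 3, lower bound.** We use the following theorem of Sherstov [6, Theorem 1.1].

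> For every $\gamma\in(0,1)$ there are $w\in\mathbb N$ and $c_1>0$ such that, for all large $m$, some DNF formula $f:\{0,1\}^m\to\{0,1\}$ of width at most $w$ requires degree at least $c_1m^{1-\gamma/2}$ for pointwise polynomial approximation within $1/3$.

By repeating literals, assume that each term has exactly $w$ literals. There are at most $(2m)^w$ distinct terms. Let $\varepsilon$ be small and $a\ge\varepsilon^{-4w}$, and put

$$
m=\lfloor(24w\varepsilon)^{-2}\rfloor,\qquad h=\lfloor(\log_2a)/(2w)\rfloor .
$$

*Encoding a bit.* Greedy selection and Hoeffding's inequality give a set $\mathcal K\subseteq\{\pm1\}^h$ of size at least $e^{h/8}$ whose distinct members have inner product at most $h/2$. The multilinear polynomials of degree at most $h/100$ span a space of dimension at most $(100e)^{h/100}<e^{h/8}$. Some nonzero signed measure on $\mathcal K$ therefore annihilates them.

Its normalized positive and negative parts are probability measures $\mu_0,\mu_1$ with disjoint supports $\mathcal K_0,\mathcal K_1$ and equal moments through degree $h/100$. For $v=(v^1,\dots,v^m)\in(\mathcal K_0\cup\mathcal K_1)^m$, let $x(v)\in\{0,1\}^m$ record which support contains each block.

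*Encoding $v$ as a distribution.* Give $\xi=(\xi^1,\dots,\xi^m)\in\{\pm1\}^{mh}$ the probability density

$$
\tfrac12\bigl(1+\langle v,\xi\rangle/\sqrt{mh}\bigr)^2
$$

relative to the uniform law. It is quadratic in $v$. With $\operatorname{sgn}0=0$, the function $\operatorname{sgn}\langle u,\xi^i\rangle$ is odd in $\xi$, so only the linear part of the density contributes to its mean. For $u\in\mathcal K$ this gives

$$
\mathbb E_v\operatorname{sgn}\langle u,\xi^i\rangle=\frac{\kappa}{\sqrt m}\cdot\frac{\langle u,v^i\rangle}{h},
$$

where $\kappa\sqrt h$ is the mean absolute value of a sum of $h$ uniform signs. By Khintchine's inequality, $\kappa\in[1/2,1]$.

*Encoding $f$ as a task.* Choose a term of $f$. For each of its literals, say one requiring $x_i=t$, choose a word $u\in\mathcal K_t$. Create an action whose gain is the average of the $w$ corresponding signs $\operatorname{sgn}\langle u,\xi^i\rangle$.

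Its expected gain is $\kappa/\sqrt m$ if every chosen word equals its block of $v$. Otherwise it is at most $(1-\frac1{2w})\kappa/\sqrt m$. Include all such actions, and one action whose gain is the latter constant. There are at most $1+(2m)^w2^{hw}\le a$ actions, and the best expected gain is exactly

$$
\frac{\kappa}{\sqrt m}\Bigl(1-\frac1{2w}+\frac{f(x(v))}{2w}\Bigr).
$$

*Degree bound.* Suppose $E_D(a)\le\varepsilon$. Apply (3) to the losses $(1-\text{gain})/2$. The best gain is then within $2\varepsilon$ of a polynomial in $v$ of degree at most $2D$. Our choice of $m$ gives $2\varepsilon\le\kappa/(6w\sqrt m)$. After rescaling, we obtain a multilinear $Q$ of degree at most $2D$ with $|Q(v)-f(x(v))|\le1/3$.

For $x\in\{0,1\}^m$, draw the blocks $v^i\sim\mu_{x_i}$ independently. The mean of a monomial depends on $x_i$ only if the monomial has degree above $h/100$ in block $i$. Hence $x\mapsto\mathbb EQ(v)$ has degree at most $200D/h$, and it approximates $f$ within $1/3$. Sherstov's theorem now gives

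$$
D\ge c_1h\,m^{1-\gamma/2}/200\ge c_2\,\varepsilon^{-2+\gamma}\ln a .
$$

Equation (1) finishes the proof, after decreasing the constant. ∎

### G. Proof of Theorem 5

**Part 1.** Take $G=\{\pm1\}$, $\lambda(g)=(\frac{1+g}2,\frac{1-g}2)$, and

$$
\psi_\pm=1\pm(1-\zeta)g_1\cdots g_k,\qquad \zeta\in(0,1).
$$

Both densities are positive and agree with the uniform law on any $k-1$ coordinates. By Lemma 7 with $D=k-1$, both $\mathbb P_{\psi_\pm}$ are at distance $o(1)$ from the law for $\psi\equiv1$, even under adaptive evaluation. Thus (6) applies to $\psi_+,\psi_-$ with $t\to0$.

With $S=\sum_lg_l$, we have $\rho(\psi)=\frac12-\frac1{2k}\mathbb E_\psi|S|$. Let $T=g_3+\dots+g_k$, an even integer. Under the uniform law,

$$
\mathbb E\bigl[|S|g_1g_2\mid g_3,\dots,g_k\bigr]=\tfrac14\bigl(|T+2|+|T-2|-2|T|\bigr)=\mathbf 1\{T=0\}.
$$

The product $g_3\cdots g_k$ is constant on $\{T=0\}$. Therefore

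$$
|\rho(\psi_+)-\rho(\psi_-)|=\frac{1-\zeta}{k}\,\mathbb P(T=0),
\qquad
\mathbb P(T=0)=2^{-(k-2)}\binom{k-2}{k/2-1}\ge(2k)^{-1/2}.
$$

Let $n\to\infty$ and then $\zeta\to0$ in (6).

For $k=4$ the lower bound is $1/16$. The polynomial $t^2+1/8$ approximates $|t|$ within $1/8$, so Theorem 2 with $D=2$ gives the matching upper bound when $N\gg n$.

**Part 2.** The upper bound is in Proposition 4. For the lower bound, choose $\zeta>0$ with $1-4\zeta>2\varepsilon$, and choose $h$ with $2^{-h}\le\zeta$. Put

$$
k=\lceil\zeta^{-2}\ln a\rceil,\qquad D=\lfloor c\ln a\rfloor,
$$

where $c\in(0,1)$ satisfies $hc\ln\bigl(e/(c\zeta^2)\bigr)<1/2$.

Greedy selection gives $v_1,\dots,v_k\in\mathbb F_2^d$, any $D$ of them linearly independent, with $2^d\le2(ek/D)^D$. For large $a$, our choice of $c$ gives $2^{dh}\le\sqrt a$. For uniform $y\in\mathbb F_2^d$, the string $(\langle y,v_l\rangle)_{l\le k}$ is uniform on any $D$ coordinates. It is identically zero with probability at least $2^{-d}$.

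Let $G=(\mathbb F_2^h)^a$, and let $\psi$ be the density on $G^k$ formed from $ah$ independent such strings. Let $\lambda_j(g)$ indicate that the $j$th block of $g$ is nonzero.

Under $\psi$, each action has zero loss on the whole list with probability at least $2^{-dh}$, independently of the other actions. So for $\psi_1=(1-\zeta)\psi+\zeta$ and large $a$,

$$
\rho(\psi_1)\le e^{-\sqrt a}+\zeta\le2\zeta.
$$

For $\psi_0\equiv1$, equation (2) gives $\rho(\psi_0)\ge1-2\zeta$. By Lemma 7 and (6), the adaptive radius has limit inferior above $\varepsilon$ whenever $Nb\ll n^D$. Hence $\alpha_a^{\rm ad}(\varepsilon)\ge\lfloor c\ln a\rfloor$. ∎

### H. Proof of Theorem 6

Put

$$
\zeta=\eta/3,\qquad k=\lceil\zeta^{-2}\ln a\rceil,\qquad L=2ak/\zeta,\qquad c_0=\zeta^2/(2a^2L^2).
$$

Draw $\sigma:[n]\to[a]$ uniformly. Define two tools.

- The tool $O$ reveals $x$ with probability $\zeta$. Otherwise it returns a list of length $k$, containing $x$ in a uniform position and $k-1$ independent uniform decoys.
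- The tool $O_\sigma$ returns $\sigma(x)$ with probability $1-\zeta$. Otherwise it returns a uniform element of $[a]$.

Set $M_0=(O,O)$ and $M_\sigma=(O,O_\sigma)$.

**Step 1: a fixed probe almost never prefers the second tool.** We claim that every fixed task $\ell$ with at most $b$ actions satisfies

$$
\mathbb P_\sigma\bigl(R_{O_\sigma}(\ell)<R_O(\ell)\bigr)\le b^ae^{-c_0n}. \tag{9}
$$

An optimal rule for $O_\sigma$ can be taken among the at most $b^a$ maps from signals to actions. Fix one map, and let $f_j$ be the loss vector of the action it assigns to signal $j$. It suffices to show that, except with probability $e^{-c_0n}$, some rule for $O$ using these same actions does at least as well.

Subtracting $\min_jf_j(x)$ at each state shifts both risks equally. So assume $\min_jf_j(x)=0$, and put $\bar f=\frac1a\sum_jf_j$. If $\bar f\equiv0$, both risks vanish. Otherwise rescale so that $\mathbb E\bar f(X)=1$. Define

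$$
H=\{x:\bar f(x)>L\},\qquad \mu=\mathbb E\bigl[\bar f(X)\mathbf 1\{X\notin H\}\bigr].
$$

Then $q(H)\le1/L$, and $f_j\le a\bar f$ for every $j$.

Use the following rule with $O$:

- If the state is revealed, play an action of zero loss there.
- If the list meets $H$, play an action of zero loss at its first entry in $H$.
- Otherwise, play a uniform $j\in[a]$.

Suppose a list is returned. Given that no decoy lies in $H$, the expected loss is $\mu$. Some decoy lies in $H$ with probability at most $k/L$, independently of $X$, and the loss is then at most $a\bar f(X)$. The rule's risk is therefore at most

$$
(1-\zeta)\mu+ak/L=(1-\zeta)\mu+\zeta/2. \tag{10}
$$

The fixed rule for $O_\sigma$ has risk

$$
(1-\zeta)\,\frac1n\sum_xf_{\sigma(x)}(x)+\zeta .
$$

The terms with $x\notin H$ are independent and lie in $[0,aL]$, and their sum has mean $n\mu$. The other terms are nonnegative. By Hoeffding's inequality, the average is at least $\mu-\zeta/2$ except with probability $e^{-c_0n}$. The risk is then at least the right side of (10). A union bound over the maps proves (9).

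**Step 2: the transcripts agree.** Run the evaluator on $M_0$. Its probes are independent of $\sigma$. By (9), except with probability $Nb^ae^{-c_0n}$, the menu $M_\sigma$ calls $O$ on every one of them.

Use the same evaluator randomness and the same signals from $O$ in both runs. By induction on the trials, the transcripts then coincide. So do the exact risks, tool indices, and policies.

**Step 3: the risks differ.** Let $\ell_j^\sigma(x)=\mathbf 1\{j\ne\sigma(x)\}$. Playing the signal of $O_\sigma$ gives $R_{M_\sigma}(\ell^\sigma)\le\zeta$.

Except with probability $ae^{-2\zeta^2n}$, every class of $\sigma$ has mass at most $1/a+\zeta$. For uniform $X$, a list returned by $O$ consists of $k$ independent uniform states, and the posterior is its empirical distribution. By (2),

$$
R_{M_0}(\ell^\sigma)\ge(1-\zeta)\bigl(1-\tfrac1a-2\zeta\bigr)\ge1-\tfrac1a-3\zeta .
$$

With $c=c_0/(a+3)$, the exceptional probabilities in Steps 2 and 3 total at most $e^{-cn}$ for large $n$.

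**Step 4: the radius.** Outside the exceptional event, the evaluator makes the same prediction for two risks that differ by at least $1-1/a-4\zeta$. Its worst-case expected error is thus at least

$$
\tfrac12(1-e^{-cn})\bigl(1-\tfrac1a-4\zeta\bigr)\ge E_1(a)-\eta
$$

for large $n$.

For the upper bound, put $\bar R=\frac1a\sum_j\langle\ell_j,q\rangle$. By (8), the risk of every interface, and hence of every menu, lies in $[\bar R-(1-1/a),\bar R]$. Predicting the midpoint has error at most $E_1(a)$. ∎

## Module II. Theoretical positioning

**Envelope recovery.** The recovery bounds of [1] and the support-function literature [15] concern general convex bodies. Wang [16] also studies benchmark coverage through convex geometry. Theorem 2 shows that envelopes generated by one interface are measurable at polynomial cost for fixed risk accuracy.

Exponential oracle lower bounds for general convex bodies are classical [19]. Theorem 6 obtains one for the convex hull of just two interface envelopes. It holds against randomized adaptive evaluators and reaches the full no-information radius.

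**Identification and audits.** Lu [14] shows that a Bayesian agent's information can be identified from its random choices. Theorem 2 gives a finite-sample limit for predicting the value of that information. The audit in [17] concerns a specified loss, and the estimator in [18] observes reported predictions. Here the evaluator sees only actions, and the target task is not known in advance.

**Moment matching.** The duality between polynomial approximation and moment-matched priors is the method of Lepski, Nemirovski, and Spokoiny [12]. Cai and Low [13] obtained Bernstein's constant in a Gaussian estimation problem.

The closest precedents for Theorem 2 are in noninteractive private learning. Polynomial surrogates are used in [10]. Dagan and Feldman [8] hide moment-matched distributions from nonadaptive queries by random translations. Edmonds, Nikolov, and Ullman [9] characterize query release by a factorization norm, with logarithmic losses in accuracy and sample size. Theorem 2 identifies the limiting error itself and the location of each step, using only answers that are optimal for a binary task.

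**Planted constraints and approximate degree.** The index-and-shift construction in Lemma 7 follows Sherstov's pattern matrices [7]. Its adaptive case is a variant of the one-bit lower bounds of Feldman, Perkins, and Vempala [11]. The additional requirement here is that the workload and the posterior attached to each signal stay exactly unchanged, even though the evaluator chooses the state.

The use of small independent sample spaces in Theorem 5 is in the spirit of [20]. The lower bound in Proposition 4(3) is a reduction to [6], which also encodes bits by distributions with matching moments.

## References

1. Y. Liu. *LLM Capability Limits: Static Emergence and Dynamic Boundary Control.* arXiv:2608.01548, 2026.
2. D. Blackwell. *Equivalent Comparisons of Experiments.* Ann. Math. Statist., 1953.
3. L. Le Cam. *Sufficiency and Approximate Sufficiency.* Ann. Math. Statist., 1964.
4. S. Bernstein. *Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés.* Acta Math., 1914.
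5. R. Varga and A. Carpenter. *On the Bernstein Conjecture in Approximation Theory.* Constr. Approx., 1985.
6. A. Sherstov. *The Approximate Degree of DNF and CNF Formulas.* STOC 2022; arXiv:2209.01584.
7. A. Sherstov. *The Pattern Matrix Method.* SIAM J. Comput., 2011.
8. Y. Dagan and V. Feldman. *Interaction Is Necessary for Distributed Learning with Privacy or Communication Constraints.* STOC 2020; arXiv:1911.04014.
9. A. Edmonds, A. Nikolov, and J. Ullman. *The Power of Factorization Mechanisms in Local and Central Differential Privacy.* arXiv:1911.08339.
10. D. Wang, A. Smith, and J. Xu. *Noninteractive Locally Private Learning of Linear Models via Polynomial Approximations.* arXiv:1812.06825.
11. V. Feldman, W. Perkins, and S. Vempala. *On the Complexity of Random Satisfiability Problems with Planted Solutions.* STOC 2015; arXiv:1311.4821.
12. O. Lepski, A. Nemirovski, and V. Spokoiny. *On Estimation of the $L_r$ Norm of a Regression Function.* Probab. Theory Related Fields, 1999.
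13. T. Cai and M. Low. *Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional.* Ann. Statist., 2011.
14. J. Lu. *Random Choice and Private Information.* Econometrica, 2016.
15. A. Guntuboyina. *Optimal Rates of Convergence for Convex Set Estimation from Support Functions.* Ann. Statist., 2012.
16. J. Z. Wang. *The Evaluation Blind Spot: A Stereological Theory of Benchmark Coverage for Large Language Models.* arXiv:2606.05169.
17. V. B. Balachandran. *Pay Only for Disagreement: Certified No-Regression Verdicts for Model Updates with Matching Label-Complexity Bounds.* arXiv:2609.17560.
18. Y. Feng, L. Qian, and W. Tang. *Is This Predictor More Informative than Another? A Decision-Theoretical Comparison.* arXiv:2507.12094.
19. I. Bárány and Z. Füredi. *Computing the Volume Is Difficult.* Discrete Comput. Geom., 1987.
20. M. Luby and B. Veličković. *On Deterministic Approximation of DNF.* Algorithmica, 1996.
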